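\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Time}{\mathsf{T}^{*}}

\begin{document}
\title{Near-Optimal Communication Time for High-Dimensional Non-Convex Optimization over Undirected Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression is the standard remedy for slow links in network-distributed optimization. We determine how much time it can save on a given network, up to logarithmic factors, for worst-case smooth non-convex objectives in high dimension. In our model, $N$ workers and any number of relays form a known undirected graph, and node $v$ broadcasts $R_v$ bits per round to its neighbors without noise or interference. Let $\kappa_i$ be the smallest total rate entering a node set that contains worker $i$ and at most half of the workers. Apart from a start-up cost, finding an $\epsilon$-stationary point of the average of $L$-smooth local functions on $\R^d$ with initial gap $\Delta$ takes
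\[
\widetilde\Theta\bigg(\frac{dL\Delta}{\epsilon^2}\cdot\frac1N\Big[\sum_i\kappa_i^{-1}+\Big(\sum_iR_i^{-2}\Big)^{1/2}\Big]\bigg)
\]
rounds. The lower bound holds for all randomized protocols, with arbitrary encodings and unlimited local computation. The upper bound is attained by a multi-rate differential-coded gradient method with linear network coding. With unit rates, the largest compression ratio that preserves the iteration complexity of gradient descent is the smaller of $\sqrt N$ and the harmonic mean of the $\kappa_i$, up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

In network-distributed optimization, each node holds its own objective and talks only to its neighbors \cite{nedic}. When the model is large and the radios are slow, most of the running time is spent transmitting. The basic design question is then how few bits a node can send per iteration without slowing convergence.

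Zhang, Liu, Zhu and Bentley \cite{source} approached this question through the signal-to-noise ratio (SNR) of the compressor. In their DC-DGD method, every node sends one compressed differential to all its neighbors. For smooth non-convex objectives with bounded gradients, they proved $O(1/t)$ convergence to an error ball when the SNR exceeds a threshold set by the consensus matrix. They interpreted the threshold as allowing stronger compression on sparser networks, and designed a compressor that meets it with few bits.

That threshold is a sufficient condition for one algorithm. It does not say what the network itself permits. A better method might use another code, combine messages inside the network, update different nodes at different speeds, or compute much more locally. The closest existing lower bounds exclude some of these options by assumption (see Section~\ref{sec:related}).

We allow all of these options and characterize the optimal communication time on every undirected broadcast network. The characterization is for worst-case smooth non-convex objectives. It is tight up to logarithmic factors when the dimension is large relative to the network; Corollary~\ref{cor:main} gives the exact conditions. Our results are as follows.

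\begin{itemize}
\item \emph{A formula for the time per iteration.} Reception bottlenecks enter through the $\ell_1$ norm of $(1/\kappa_i)$, and transmission rates enter through the $\ell_2$ norm of $(1/R_i)$. A worker that hears slowly evaluates its gradient at a stale point, and these errors can add coherently. A worker that speaks slowly can use an unbiased compressor, and these errors average out.

\item \emph{A lower bound for all protocols.} We assume nothing about how messages or iterates are formed. The bound is not a bisection bound. On a wired star with unit links, every balanced cut has capacity $\Omega(N)$, yet adding workers gives at most a polylogarithmic speedup.

\item \emph{A matching algorithm.} Each worker is updated at a frequency set by $\kappa_i$ and sparsifies its differentials at an SNR set by $R_i$. With unit rates, the attainable compression ratio is at most the average degree, up to logarithmic factors. Hence, once the convergence rate is held fixed, sparse networks allow little compression.
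\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the model, the algorithm, the main results and the proof of the upper bound. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

\emph{1) Differential-Coded Methods:}
Besides DC-DGD, compressed gossip methods include CHOCO \cite{choco}, BEER \cite{beer} and the accelerated scheme of \cite{yang}. Their guarantees are stated through a spectral gap and a compressor parameter. With a server and a free downlink, MARINA \cite{marina} and DASHA \cite{dasha} save a factor $\sqrt N$ per worker by averaging independent compression errors. Our worker update is the DASHA update. We combine it with stale gradients, as in incremental aggregated methods \cite{iag}, and with the usual analysis of normalized steps \cite{cutkosky}.

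\smallskip
\emph{2) Lower Bounds for Restricted Algorithms:}
The non-convex bounds of \cite{sunhong,huang} concern structured classes of first-order methods, and in \cite{huang} the compressor is chosen adversarially. The closest work is by Tyurin \cite{tyurin1,tyurin2}, who characterizes stochastic optimization time on wired networks through minimum cuts. His lower bounds cover zero-respecting algorithms that select the transmitted coordinates independently of the data. In his heterogeneous setting only the average objective is assumed smooth, and the global minimum cut governs the communication time. The extension to all compressors and to algorithms that are not zero-respecting is raised in \cite{tyurin2}. We obtain such a bound for heterogeneous objectives that are known exactly to their owners, and we also treat broadcast. We do not address his homogeneous stochastic setting.

\smallskip
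\emph{3) Communication Complexity:}
Unrestricted bit lower bounds for convex optimization go back to \cite{tl}; see also \cite{korhonen}. Those bounds grow logarithmically in $1/\epsilon$. Babichenko and Rubinstein \cite{br} embed a hidden path in a potential function and use auxiliary variables to report local information. We use both ideas, but need nearly exact dependence on $d$, $L\Delta/\epsilon^2$ and $N$. Our proof also draws on chain functions \cite{carmon}, pebbling \cite{bennett}, pointer chasing \cite{nw}, simulation arguments \cite{gpw}, and the probabilistic construction of extractors \cite{cg}.

\smallskip
\emph{4) Network Coding:}
We use the linear multicast theorem \cite{lyc,jaggi}, and the known principle that reversing a multicast code computes a sum \cite{raidey}.

\section{Multi-Rate Differential-Coded Gradient Descent over Rate-Constrained Networks}\label{sec:main}

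\subsection{Problem Formulation}

The network is a connected undirected graph with node set $\V$. A subset $\N$ of $N\ge2$ nodes are \emph{workers}, and the other nodes are \emph{relays}. Node $v$ has an integer rate $R_v\ge1$. For $S\subseteq\V$, let $R(S)=\sum_{v\in S}R_v$, and let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. Put $\bar R=R(\V)$. Logarithms are to base two.

Worker $i$ holds $f_i:\R^d\to\R$, and the global objective is $f=\frac1N\sum_{i\in\N}f_i$.

\begin{assumption}\label{ass}
Each $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i(0)\|\le D$ for all $i$, and $f(0)-\inf f\le\Delta$.
\end{assumption}

Unlike \cite{source}, we bound the gradients only at the starting point. We write $Q=L\Delta/\epsilon^2$, which is the order of the iteration complexity of gradient descent.

\begin{defn}[Communication Time]
A protocol runs for a fixed number of rounds. In each round, every node $v$ broadcasts $R_v$ bits, and all its neighbors hear them. These bits are arbitrary functions of the node's objective (if any), shared randomness, and the bits it heard in earlier rounds. The network and the parameters $d,L,\Delta,D,\epsilon$ are known to all nodes.

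Let $\Time$ be the fewest rounds in which, on every instance satisfying Assumption~\ref{ass}, the workers can output a common point $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$.
\end{defn}

\begin{defn}[Reception Capacity]
For a worker $i$, let
\[
\kappa_i=\min\{R(\partial S):\ i\in S\subseteq\V,\ |S\cap\N|\le N/2\}.
\]
Further, let
\[
\Psi=\frac1N\sum_{i\in\N}\frac1{\kappa_i}+\frac1N\Big(\sum_{i\in\N}\frac1{R_i^2}\Big)^{1/2},
\qquad
\Psi_\infty=\max_{i\in\N}\max\Big\{\frac1{\kappa_i},\frac1{R_i}\Big\}.
\]
\end{defn}

Since $1\le\kappa_i\le\bar R$, we have $1/\bar R\le\Psi\le2\Psi_\infty$.

\subsection{The Algorithm}

Let $\N_\kappa=\{i\in\N:\kappa_i\ge\kappa\}$ and $\kappa_*=1/(3\Psi)$. We call $\mathcal C=\N_{\kappa_*}$ the \emph{core}. The algorithm uses two network primitives.

\begin{lemma}\label{lem:code}
Let $d\ge\bar R$ and let $P>N$ be prime. Each of the $d$ coordinates can be given an owner in $\mathcal C$ so that, for every $0<\kappa\le\kappa_*$, each of the following tasks takes $O((d/\kappa+|\V|)\log P)$ rounds.
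\begin{itemize}
\item \textsc{Multicast}: The owners know their coordinates of $x\in\mathbb F_P^d$. Every worker in $\N_\kappa$ learns $x$.
\item \textsc{Sum}: Each $i\in\N_\kappa$ has a vector $u_i\in\mathbb F_P^d$, known to itself and its neighbors. The owners learn their coordinates of $\sum_iu_i$.
\end{itemize}
\end{lemma}

Worker $i$ has a period and a compression ratio,
\[
\tau_i=\min\{2^j:\ j\in\mathbb Z_{\ge0},\ 2^j\kappa_i\ge\kappa_*\},
\qquad
q_i=\Big\lceil\frac{\kappa_*}{\tau_iR_i}\Big\rceil .
\]
Its compressor $C_i$ splits the coordinates into $q_i$ blocks of size at most $\lceil d/q_i\rceil$. It keeps one uniformly random block and multiplies that block by $q_i$. All block choices are independent. This compressor is unbiased and has SNR $1/(q_i-1)$ in the sense of \cite{source}.

Set $\alpha=\epsilon/(78L)$ and $t_{\max}=\lceil936Q\rceil$. Let $G_i(x)$ be $\nabla f_i(x)$ rounded to a nearest point of $(L\alpha/\sqrt d)\mathbb Z^d$.

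\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Multi-Rate Differential-Coded Gradient Descent.
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:}
\begin{enumerate}
\item[1.] Set $x_0=0$ and draw $t^*$ uniformly from $\{0,\dots,t_{\max}-1\}$. Each worker sets $h_i=y_i=G_i(0)$ and broadcasts this vector. Using \textsc{Sum} and \textsc{Multicast}, the core learns $g_0=\frac1N\sum_iy_i$.
\end{enumerate}
\noindent\textbf{Main Loop} ($t=1,\dots,t^*$; worker $i$ is \emph{active} if $\tau_i$ divides $t$)\textbf{:}
\begin{enumerate}
\item[2.] The core rounds each coordinate of $-\alpha g_{t-1}/\|g_{t-1}\|$ toward zero to a multiple of $\alpha/(2\sqrt d)$, with $0/0=0$. It adds the result to $x_{t-1}$ to obtain $x_t$, and multicasts $x_t$ to the active workers.
\item[3.] Each active worker broadcasts the compressed differential
\[
u_i=C_i\big(G_i(x_t)-h_i+(h_i-y_i)/q_i\big),
\]
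and then sets $y_i\leftarrow y_i+u_i$ and $h_i\leftarrow G_i(x_t)$.
\item[4.] Using \textsc{Sum} and \textsc{Multicast}, the core learns $g_t=g_{t-1}+\frac1N\sum_{i\text{ active}}u_i$.
\end{enumerate}
\noindent\textbf{Final Step:}
\begin{enumerate}
\item[5.] The core multicasts $x_{t^*}$ to all workers.
\end{enumerate}
\smallskip\hrule\medskip

No single node acts as a server. This matters because every individual node may be too slow to transmit an iterate within the time allowed for one iteration.

\subsection{Main Theoretical Results}

\begin{theorem}[Upper Bound]\label{thm:upper}
If $Q\ge2$ and $d\ge\bar R$, then Algorithm~1 gives
\[
\Time=O\Big(\big(d\Psi Q\log Q+d\Psi_\infty+|\V|Q\big)\log\big(dQ(2+D/\epsilon)\big)\Big).
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal constant $C\ge1$ such that, if $Q\ge C$, $D\ge CN\epsilon$ and $d\ge C\bar R\log^{10}Q$, then
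\[
\Time\ge\frac dC\Big(\frac{\Psi Q}{\log(2N)\,\log^{17}Q}+\Psi_\infty\Big).
\]
\end{theorem}

The dimension in Theorem~\ref{thm:lower} need only be polylogarithmic in $Q$. The term $|\V|Q$ in Theorem~\ref{thm:upper} is propagation delay, and it is at most $d\Psi Q$ when $d\ge\bar R|\V|$. This gives our main result, in which $\widetilde\Theta$ hides factors polylogarithmic in $d$, $Q$ and $D/\epsilon$.

\begin{corollary}\label{cor:main}
If $Q\ge C$, $D\ge CN\epsilon$ and $d\ge C\bar R(|\V|+\log^{10}Q)$, then
\[
\Time=\widetilde\Theta\big(d\Psi Q+d\Psi_\infty\big).
\]
If moreover all rates equal one, then $\Time=\widetilde\Theta(dQ/\Gamma+d)$, where
\[
\Gamma=\min\Big\{\sqrt N,\ \Big(\frac1N\sum_{i\in\N}\frac1{\kappa_i}\Big)^{-1}\Big\}.
\]
\end{corollary}

With unit rates, time equals the number of bits broadcast by each node. Under the conditions of the corollary, a method with $O(Q)$ synchronous iterations and equal-length messages therefore needs $\widetilde\Omega(d/\Gamma)$ bits per message. For $Q\ge\Gamma$, Algorithm~1 attains this cost per iteration on average. In this sense $\Gamma$ is the compression ratio of the network.

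\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fewer than $N/3$ workers have $1/\kappa_i>3\Psi$. Hence, for $i\in\mathcal C$, the set $(\V\setminus\mathcal C)\cup\{i\}$ contains at most $\lceil N/3\rceil\le N/2$ workers. Its boundary lies in $\mathcal C$, so $R(\mathcal C)\ge\kappa_*$. Give each $v\in\mathcal C$ at most $\lceil dR_v/R(\mathcal C)\rceil\le2dR_v/R(\mathcal C)$ coordinates, and define its supply as $\kappa R_v/R(\mathcal C)\le R_v$.

\emph{Flows.} Fix $i\in\N_\kappa$. We claim that all supplies can be routed to $i$ with each node $v\ne i$ sending at most $R_v$. By the max-flow min-cut theorem, it suffices to show that $R(\partial S)$ is at least the supply outside $S$, for every $S\ni i$. This is clear if all core nodes outside $S$ lie in $\partial S$. Otherwise $S'=\V\setminus(S\cup\partial S)$ contains a core node, and $\partial S'\subseteq\partial S$. One of $S$ and $S'$ contains at most $N/2$ workers. Hence $R(\partial S)\ge\kappa$, which is the total supply.

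\emph{Multicast.} Group the rounds into frames of length $\lceil\log P\rceil$, so that $v$ sends $R_v$ field symbols per frame. Form an acyclic graph whose vertices are the $d$ coordinates and the symbols of $\lceil2d/\kappa\rceil+|\V|$ frames. The inputs of a symbol of $v$ are the coordinates owned by $v$ and the symbols of its neighbors in the previous frame. Worker $i$ observes its own coordinates and its neighbors' symbols.

Decompose the flow above into simple paths and repeat it for $\lceil2d/\kappa\rceil$ frames. This carries all coordinates fractionally to $i$. By flow integrality, there are $d$ vertex-disjoint paths from the coordinates to vertices observed by $i$.

The linear multicast theorem \cite{lyc,jaggi} states that, in an acyclic network where each of at most $N$ receivers has $d$ such paths, one linear code over any field with more than $N$ elements lets all receivers decode. Write this code as $z=Az+Bx$, and the decoder of $i$ as $x=D_iz+E_ix$. Then
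\begin{equation}\label{eq:code}
D_i(I-A)^{-1}B+E_i=I\qquad(i\in\N_\kappa).
\end{equation}

\emph{Sum.} Run the frames in reverse order and send $z'=A^\top z'+\sum_iD_i^\top u_i$. A symbol of $v$ now depends only on symbols already sent by its neighbors and on the vectors $u_i$ of its neighbors, so $v$ can compute it. Each owner can compute its coordinates of $B^\top z'+\sum_iE_i^\top u_i$ from its own symbols and its own $u_i$. By the transpose of \eqref{eq:code}, this vector is $\sum_iu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the analysis, continue the loop up to $t_{\max}$. Note that $g_t=\frac1N\sum_iy_i$ after iteration $t$, and that every step has length at most $\alpha$.

\emph{Compression error.} Let $e_i=y_i-h_i$, which is initially zero. At an active iteration put $v=G_i(x_t)-h_i$. Then $\|v\|\le L\alpha\tau_i+L\alpha\le2L\alpha\tau_i$. The new error $e_i^+$ equals $(q_i-1)v$ on the selected block and $e_i-v$ elsewhere. Conditionally on the past, $\E e_i^+=(1-1/q_i)e_i$, and Young's inequality gives
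\[
\E\|e_i^+\|^2=\Big(1-\frac1{q_i}\Big)\big(\|e_i-v\|^2+(q_i-1)\|v\|^2\big)
\le\Big(1-\frac1{2q_i}\Big)\|e_i\|^2+3(q_i-1)\|v\|^2 .
\]
By induction, $\E\|e_i\|^2\le24q_i(q_i-1)(L\alpha\tau_i)^2$. Since $q_i(q_i-1)\le2(q_i-1)^2\le2(3\tau_iR_i\Psi)^{-2}$, this is at most $6(L\alpha)^2/(R_i\Psi)^2$.

Distinct workers compress independently, and each conditional mean is a deterministic multiple of the previous error. Hence $\E\langle e_i,e_j\rangle=0$ for $i\ne j$ at all times. By the definition of $\Psi$, we get $\E\|\frac1N\sum_ie_i\|^2\le6(L\alpha)^2$.

\emph{Staleness.} After iteration $t$ we have $\|h_i-\nabla f_i(x_t)\|\le L\alpha(\tau_i-1)+L\alpha/2$. Also $\tau_i-1\le2/(3\kappa_i\Psi)$. Therefore
\[
\E\|g_t-\nabla f(x_t)\|\le\big(\sqrt6+\tfrac23+\tfrac12\big)L\alpha\le4L\alpha .
\]

\emph{Descent.} The rounded step satisfies $\langle g_t,x_{t+1}-x_t\rangle\le-\alpha\|g_t\|/2$. By smoothness,
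\[
f(x_{t+1})\le f(x_t)-\tfrac\alpha2\|\nabla f(x_t)\|+\tfrac{3\alpha}2\|g_t-\nabla f(x_t)\|+\tfrac{L\alpha^2}2 .
\]
Summing gives $\E\|\nabla f(x_{t^*})\|\le2\Delta/(\alpha t_{\max})+13L\alpha\le\epsilon/3$. Markov's inequality gives success probability at least $2/3$.

\emph{Time.} All transmitted vectors lie on the two fixed grids. We have $\|x_t\|\le\alpha t_{\max}$ and $(q_i-1)\tau_i\le\bar R\le d$. Each coordinate of $y_i$ is a coordinate of $G_i(0)$ or of an earlier $h_i+(q_i-1)v$. Thus all integers involved, including their sums over workers, are polynomial in $dQ(2+D/\epsilon)$. A prime $P$ of polynomial size represents them exactly.

Let $\tau(t)$ be the largest power of two dividing $t$. The active set is $\N_{\kappa_*/\tau(t)}$. An active worker broadcasts its block and the block's index in $O(d/(q_iR_i)+1)=O(d\Psi\tau(t)+1)$ frames. With Lemma~\ref{lem:code}, iteration $t$ takes $O(d\Psi\tau(t)+|\V|)$ frames. Moreover, $\sum_{t\le t_{\max}}\tau(t)=O(Q\log Q)$. Steps 1 and 5 use $\kappa=\min\{\kappa_*,\min_i\kappa_i\}$ and take $O(d\Psi_\infty+|\V|)$ frames.
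\end{proof}

\section{A Lower Bound for All Protocols}\label{sec:lower}

We hide a chain of pointers in exponentially large tables. Each pointer is encoded in the sum of the players' shares (Section~\ref{sec:gadget}). Following the chain requires both many bits and many messages (Section~\ref{sec:path}). We then build a smooth objective whose stationary points reveal the end of the chain (Section~\ref{sec:embed}), and place it on the network (Section~\ref{sec:place}). All implied constants are universal.

\subsection{Encoding a Pointer in a Sum}\label{sec:gadget}

Let $k$ and $m$ be multiples of four, let $\Sigma=\{\pm1\}^m$, and put
\[
\theta(z)=(km)^{-1/2}(z_1+\dots+z_k),\qquad z\in\Sigma^k .
\]
Call a law on $\Sigma$ \emph{elementary} if it is uniform on $2^{m/4}$ points whose restrictions to some set of $m/4$ coordinates are all different. Call a mixture of elementary laws \emph{spread}. The uniform law is spread.

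By the Sauer--Shelah lemma \cite{sauer}, any subset of $\Sigma$ with more than $\sum_{j<m/4}\binom mj$ points supports an elementary law. This sum is at most $2^{0.82m}$. Repeatedly subtracting the largest possible multiple of such a law gives:
\begin{equation}\label{eq:peel}
\text{every law on $\Sigma$ equals $\mu'+\mu''$, with $\mu'$ a multiple of a spread law and $|\operatorname{supp}\mu''|\le2^{0.82m}$,}
\end{equation}
where both parts are nonnegative.

\begin{lemma}\label{lem:gadget}
There are universal constants $\delta,c_0\in(0,1/10]$ and $k_0$ with the following property. Let $\zeta\in(0,1)$ and $n=2^b$, where $b\le c_0\zeta^2m$ and $k_0\le k\le n^{1/100}$. For $v\in[n]$ there are probability densities $\rho_v\le2^{8m+1}$ relative to the uniform law on $\Sigma^k$, and smooth functions $\psi_v:\R^m\to[0,1]$. The $\psi_v$ have disjoint closed supports and universally bounded first and second derivatives, and:
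\begin{itemize}
\item[(a)] If $z_1,\dots,z_k$ are independent and at least $k/2$ of them have spread laws, then $|\E\rho_v(z)-1|\le1/n$ for every $v$.
\item[(b)] A uniform $z$ is blank with probability at least $1-16/n^2$. If $v$ is uniform and $z$ has density $\rho_v$, then $z$ is $v$-marked with probability at least $1-16/n^2$.
\end{itemize}
Here $z$ is \emph{blank} if all $\psi_v$ vanish on the ball of radius $\delta/2$ around $\theta(z)$, and \emph{$v$-marked} if $\psi_v=1$ on that ball. Both notions also require $|\|\theta(z)\|^2-1|\le\zeta$.
\end{lemma}

\begin{proof}
Take $\delta=2^{-84}$ and $k_0=\delta^{-2}$. Tile $\R^m$ by cubes of side $\delta/\sqrt m$. Call a product law \emph{basic} if $k/2$ factors are elementary and the others are point masses. Every law in (a) is a mixture of basic laws.

\emph{Cube probabilities.} Fix a basic law. Let $\varphi_i$ be the characteristic function of $z_i$, let $\ell=\delta\sqrt k\ge1$, and let $\xi$ be a centered Gaussian with covariance $\ell^{-2}I$. For a cube with center $y$, the Fourier formula for the Gaussian and H\"older's inequality give
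\[
\Pr[\theta(z)\in\text{cube}]\le e^{m/8}\,\E e^{-m\|\theta(z)-y\|^2/(2\delta^2)}
\le e^{m/8}\,\E\prod_i|\varphi_i(\xi)|
\le e^{m/8}\max_{i\text{ elementary}}\E|\varphi_i(\xi)|^{k/2}.
\]
The last expectation equals $\E e^{-\|W\|^2/(2\ell^2)}$, where $W$ is a sum of $k/4$ independent copies of $z_i$ minus $k/4$ further copies. On $m/4$ coordinates, the entries of $W$ are independent sums of $k/2$ signs. Each such coordinate contributes a factor at most $\sqrt{2/k}\,(1+\ell\sqrt{2\pi})\le5\delta$, and the other coordinates can be dropped. Hence every cube has probability at most $e^{m/8}(5\delta)^{m/4}\le2^{-20m}$.

\emph{Random labels.} Label the cubes that meet the range of $\theta$ independently. A cube gets each label $v\in[n]$ with probability $p_0=2^{-8m}$, and is otherwise unlabeled. Fix a basic law and a label. By Hoeffding's inequality, the mass of the cubes with that label differs from $p_0$ by more than $p_0/(4n)$ with probability at most $2e^{-4^m/8}$. There are at most $2^{k2^m}$ basic laws. So, with probability above $3/4$, no such deviation occurs for any law or label.

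Let $\rho_v$ be the normalized indicator that the cube of $\theta(z)$ has label $v$. Since the uniform law is a mixture of basic laws, both (a) and the bound on $\rho_v$ follow.

\emph{Decoding.} Fix a smooth nonincreasing $\phi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Call a cube \emph{isolated} if no other labeled cube has its center within $5\delta$ of that cube's center. Put $\psi_v(w)=\sum_y\phi(\|w-y\|/\delta)$, where $y$ ranges over the centers of isolated cubes labeled $v$.

By volume, at most $(5.5\sqrt{2\pi e})^m\le2^{5m}$ centers lie within $5\delta$ of a given center. So a fixed cube is unlabeled and isolated, except with probability $2^{5m}np_0\le n^{-2}$. The same bound holds for non-isolation given the cube's label. For small $c_0$, Bernstein's inequality shows that a uniform $z$ violates the norm condition with probability at most $n^{-2}$.

Consider the two failure probabilities in (b), with $\rho_v$ replaced by $p_0^{-1}$ times the label indicator. Their sum has expectation at most $4/n^2$ over the labels, so it is at most $8/n^2$ with probability at least $1/2$. Fix a labeling for which both this and the previous event hold. Normalization costs at most a factor two.
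\end{proof}

\subsection{Following a Hidden Path}\label{sec:path}

Keep the parameters of Lemma~\ref{lem:gadget}, and assume $2\le T\le n^{1/100}$ and $m\le n^{1/100}$. Let $s_1=1$, and let $s_2,\dots,s_{T+1}$ be independent and uniform in $[n]$. Given $s$, draw independent table entries $U(t,v)\in\Sigma^k$ for $t\in[T]$ and $v\in[n]$. The entry $Z_t=U(t,s_t)$ has density $\rho_{s_{t+1}}$, and all other entries are uniform. Denote this law by $\Pb$.

Call the instance \emph{clean} if each $Z_t$ is $s_{t+1}$-marked and all other entries are blank. This has probability at least $1-16T/n$.

\emph{Share} $i$ consists of the $i$th components of all entries. Either $k$ players hold one share each, or two players hold $k/2$ shares each. The players write on a common blackboard.

\begin{lemma}\label{lem:path}
Consider a deterministic protocol with a fixed speaking order and fixed positive message lengths. Suppose that it sends $M$ messages with $B\le n^{1/10}$ bits in total, and that its last message equals $s_T$ with probability at least $0.6$.
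\begin{itemize}
\item[(a)] With $k$ players, $B\ge(T-1)km/50$.
\item[(b)] With two players, $M\ge T-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t<T$. Let $\Pb_t$ be the law in which $Z_t,\dots,Z_T$ are uniform too. Then
\[
\frac{d\Pb}{d\Pb_t}=\Lambda:=\prod_{u=t}^T\rho_{s_{u+1}}(Z_u).
\]
Under $\Pb_t$, the tables and $s_{\le t}$ are independent of $s_{>t}$, so the protocol succeeds with probability at most $1/n$. Write $Z_{i,u}$ for player $i$'s part of $Z_u$.

\emph{Step 1: Flags.} For the analysis only, after each message we let the speaker raise a public flag, which then stays raised. Let $\mathcal H_a$ consist of $s$, $Z_{<t}$, and the first $a$ messages and flag decisions. The \emph{posterior} of player $i$ is the $\Pb_t$-law of $Z_{i,t}$ given the information so far. An unflagged speaker acts as follows.
\begin{itemize}
\item With $k$ players, it splits its posterior as $\mu=\mu'+\mu''$ by a fixed rule satisfying \eqref{eq:peel}. Using a fresh private coin, it raises its flag with probability $\mu''(Z_{i,t})/\mu(Z_{i,t})$.
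\item With two players, it raises its flag if its posterior is more than $n^{-1/4}$ from uniform in total variation.
\end{itemize}
We use the same rules under $\Pb$. An unflagged player has a spread posterior in the first case, and a nearly uniform one in the second.

Each message or flag decision multiplies the likelihood by a function of the speaker's table alone. Hence, under $\Pb_t$, the players' tables are independent given $\mathcal H_a$, and a posterior changes only when its owner speaks. Let $\sigma_t$ be the index of the first message after which at least half of the players are flagged, or $\infty$ if there is none.

\emph{Step 2: Later layers look uniform.} Let $\mu_i$ be the $\Pb_t$-law of $Y_i=(Z_{i,t},\dots,Z_{i,T})$ given $\mathcal H_a$. Let $\mu_i^\circ$ be the product of the posterior with the uniform law on the later layers. We claim that
\begin{equation}\label{eq:later}
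\E_{\Pb_t}\|\mu_i-\mu_i^\circ\|_{\rm TV}\le\sqrt{2B/n}.
\end{equation}
Condition on $s_{\le t}$, $Z_{<t}$ and $Z_{i,t}$. The messages and flags have entropy at most $2B$, and their joint law with the tables does not depend on $s_{>t}$. The $n$ simultaneous cyclic shifts of $s_{>t}$ select disjoint, independent, uniform groups of entries. The information revealed about these groups sums to at most $2B$. So the information about $Z_{i,>t}$ is at most $2B/n$ on average, and Pinsker's inequality gives \eqref{eq:later}.

\emph{Step 3: Comparing $\Pb$ with $\Pb_t$.} Call an event \emph{local at $a$} if it is contained in $\{\sigma_t>a\}$ and is determined by $\mathcal H_a$, the table of one fixed player $i$, and a fresh coin. We claim that every such event $\mathcal E$ satisfies
\begin{equation}\label{eq:compare}
\Pb(\mathcal E)\le\Pb_t(\mathcal E)+n^{-1/8}.
\end{equation}

Condition on $\mathcal H_a$ with $\sigma_t>a$. Let $\nu_j=\mu_j^\circ$ in the case of $k$ players, and let $\nu_j$ be uniform in the case of two. Put $\varepsilon_j=\|\mu_j-\nu_j\|_{\rm TV}$. After any one player is removed, the remaining unflagged players still hold at least $k/2$ shares. Applying Lemma~\ref{lem:gadget}(a) to each layer shows that, under $\bigotimes_j\nu_j$, the mean of $\Lambda$ given any value of any single $Y_j$ lies in $[1-T/n,2]$. As measures,
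\[
\bigotimes_j\mu_j\ \ge\ \bigotimes_j\min\{\mu_j,\nu_j\}\ \ge\ \bigotimes_j\nu_j-\sum_j(\nu_j-\mu_j)_+\otimes\bigotimes_{j'\ne j}\nu_{j'} .
\]
Let $w(Y_i)=\Pb_t(\mathcal E\mid\mathcal H_a,Y_i)\in[0,1]$. It follows that
\[
\E_{\Pb_t}[\Lambda\mathbf 1_{\mathcal E}\mid\mathcal H_a]
\ge(1-T/n)\int w\,d\nu_i-2\sum_j\varepsilon_j
\ge\Pb_t(\mathcal E\mid\mathcal H_a)-T/n-3\sum_j\varepsilon_j .
\]
Averaging and using \eqref{eq:later}, we obtain $\Pb(\mathcal E)\ge\Pb_t(\mathcal E)-\gamma$, where
\[
\gamma=T/n+3k\big(n^{-1/4}+\sqrt{2B/n}\big)\le4n^{-0.24}.
\]
The event $\{\sigma_t=a'+1\}$ is local at $a'$. So the complement of $\mathcal E$ is a disjoint union of $a+1$ local events, namely $\{\sigma_t=1\},\dots,\{\sigma_t=a\}$ and $\{\sigma_t>a\}\setminus\mathcal E$. Apply the last bound to each of them. Since $(B+1)\gamma\le n^{-1/8}$, this proves \eqref{eq:compare}. In particular,
\begin{equation}\label{eq:open}
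\Pb(\text{success and }\sigma_t=\infty)\le2n^{-1/8}.
\end{equation}

\emph{Step 4: Proof of (a).} Let $\Pi$ be the transcript without flags. Until player $i$ raises its flag, its posteriors are determined by $(s,Z_{<t},\Pi)$. If it is flagged, $Z_{i,t}$ therefore lies in a set determined by these data, of size at most $M2^{0.82m}\le2^{0.9m}$. By \eqref{eq:open}, with probability at least $1/2$ at least $k/2$ players are flagged. Thus, under $\Pb$, the Shannon entropy satisfies
\[
\mathrm H(Z_t\mid s,Z_{<t},\Pi)\le\sum_i\big(1+m-0.1m\,\Pb(i\text{ is flagged})\big)\le k+km-km/40 .
\]
The density bound gives $\mathrm H(Z_t\mid s,Z_{<t})\ge km-8m-1$. Hence $\mathrm I(Z_t;\Pi\mid s,Z_{<t})\ge km/50$. Summing over $t<T$ by the chain rule proves (a).

\emph{Step 5: Proof of (b).} Suppose $M<T-1$. For $t\le T-2$ and $1\le a\le M$, let $\mathcal E_{t,a}$ be the following event: $\sigma_t\ge a$, and after message $a$ its speaker $i$ has a layer-$(t+1)$ posterior more than $n^{-1/4}$ from uniform.

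That posterior is the law of $Z_{i,t+1}$ when player $i$'s table is uniform subject to its messages and to $Z_{i,\le t}$. So $\mathcal E_{t,a}$ is local at $a-1$ for layer $t$. Under $\Pb_t$, the same posterior is the law of $Z_{i,t+1}$ given $(\mathcal H_a,Z_{i,t})$. By \eqref{eq:later} and Markov's inequality, $\Pb_t(\mathcal E_{t,a})\le2n^{-1/5}$. By \eqref{eq:compare}, $\Pb(\mathcal E_{t,a})\le2n^{-1/8}$.

A union bound over these events and those in \eqref{eq:open} costs at most $2T^2n^{-1/8}<0.6$. If $\sigma_{t+1}=a\le\sigma_t$, then $\mathcal E_{t,a}$ occurs. Hence, with positive probability, $1\le\sigma_1<\dots<\sigma_{T-1}\le M$. This is a contradiction.
\end{proof}

\subsection{Embedding the Path in a Smooth Objective}\label{sec:embed}

Giving each pointer its own coordinates would multiply the dimension by $T$. Instead, we reuse $O(\log T)$ registers, as in pebbling a binary tree.

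\begin{lemma}\label{lem:embed}
There are universal constants $C_1\ge1$ and $\epsilon_1\in(0,1)$ with the following property. In the setting of Section~\ref{sec:path}, let $h\ge3$, $T=2^{h+1}-1$, $K=C_1h^4$ and $\zeta=\epsilon_1/K$. There are functions $H_0,\dots,H_k$ on $\R^{(4h+2)m}$, where $H_0$ does not depend on the instance and $H_i$ depends only on share $i$, such that:
\begin{itemize}
\item[(a)] $\nabla H_0$ is $O(K)$-Lipschitz and $\|\nabla H_0(0)\|=1$. For $i\ge1$, $\nabla H_i$ is $O(K/\sqrt k)$-Lipschitz and $\nabla H_i(0)=0$.
\item[(b)] On a clean instance, $H=\sum_{i=0}^kH_i$ satisfies $H(0)-\inf H=O(K2^h)$, and a fixed rule recovers $s_T$ from any $x$ with $\|\nabla H(x)\|\le\epsilon_1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Registers.} Number the vertices of the complete binary tree of height $h$ in post-order, from $1$ to $T$. Vertex $t$ has height $l(t)$, with leaves at height zero. Its register $j(t)$ is the pair consisting of its height and its side (left or right; the root counts as left). There are $2h+1$ registers. A register $j$ of height $l_j$ has variables $\xi_j,\omega_j\in\R^m$, and
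\[
x=\big(2^{l_j/2}\xi_j,\ 2^{l_j/2}\omega_j\big)_j .
\]

Choose unit vectors $c_{t,v}\in\R^m$, for $t\in[T]$ and $v\in[n]$, with pairwise distances at least one. These \emph{codewords} exist by greedy packing, because a cap $\{u:\langle u,c\rangle>1/2\}$ has measure at most $e^{-m/8}$ and $Tn\le e^{m/8}$.

\emph{Step 2: An ideal objective.} Fix smooth, bounded, nonnegative functions $g$ and $p$ with bounded derivatives, as follows. The function $g$ is nonincreasing, is constant near zero, vanishes on $[1/6,\infty)$, and has $g'\le-2$ on $[1/50,1/10]$. The function $p$ has $0\le p'\le1$, and $p'=1$ on $[-3,3]$. With $\phi$ as in Lemma~\ref{lem:gadget}, put $\gamma_0=1$ and
\[
c_t=c_{t,s_t},\quad r_t=\|\xi_{j(t)}-c_t\|,\quad \beta_t=\phi(20r_t),\quad\gamma_t=\phi(50r_t),\quad p_t=p(\langle\xi_{j(t)},c_t\rangle).
\]
For a vertex $t$ of height $l$ with left child $t'$ and right child $t''$, define
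\begin{equation}\label{eq:reward}
\Phi_t=(1-\beta_t)\big[\Phi_{t'}+\gamma_{t'}\Phi_{t''}+2^l\gamma_{t-1}p_t\big]+\beta_tM_l+2^lg(r_t),
\end{equation}
where $M_l=(\sup p+\sup g)(l+1)2^l$. For a leaf, omit the two child terms. By induction, the bracket lies in $[0,M_l]$. Informally, completing vertex $t-1$ pulls register $j(t)$ toward $c_t$, and completing vertex $t$ releases the registers below it.

Let $F=\frac12\sum_j2^{l_j}\|\xi_j\|^2-\Phi_T$. We claim that
\begin{equation}\label{eq:ideal}
\|\partial_{\xi_j}F\|\le2^{l_j}/100\ \text{ for all $j$}\quad\Longrightarrow\quad r_T<1/50 .
\end{equation}

Fix a point satisfying the hypothesis. Call $t$ \emph{live} if both of the following hold:
\begin{itemize}
\item every proper ancestor $a$ of $t$ has $r_a\ge1/10$;
\item whenever $t$ or an ancestor of $t$ is a right child, its left sibling $u$ has $r_u<1/50$.
\end{itemize}
The root is live. We show by induction on the height that every live $t$ has $r_t<1/50$.

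First, no other vertex $u$ with $j(u)=j(t)$ contributes to $\partial_{\xi_{j(t)}}\Phi_T$. All occurrences of $r_u$ and $p_u$ lie in the bracket of the parent of $u$. The vertices $t$ and $u$ are not siblings, so they lie strictly below the two children $a',a''$ of their lowest common ancestor. If $t$ is below $a''$, then $\beta_{a'}=1$, which cancels the bracket containing $u$. If $t$ is below $a'$, then $\gamma_{a'}=0$, which cancels $\Phi_{a''}$.

Next, $\Phi_t$ has coefficient one in $\Phi_T$, and $\Phi_T$ is nondecreasing in $\beta_t$ and $\gamma_t$. Suppose $r_t\ge1/50$, and put $e=(\xi_{j(t)}-c_t)/r_t$. Then
\[
2^{-l(t)}\partial_{\xi_{j(t)}}F=\xi_{j(t)}-\vartheta c_t+\lambda e,
\]
where $\vartheta=(1-\beta_t)\gamma_{t-1}p'(\langle\xi_{j(t)},c_t\rangle)\in[0,1]$ and $\lambda\ge-g'(r_t)\ge0$. Taking the inner product with $e$ gives
\begin{equation}\label{eq:force}
r_t+\lambda-(1-\vartheta)\le1/100 .
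\end{equation}
This excludes $r_t\in[1/50,1/10]$, where $\lambda\ge2$. So $r_t>1/10$ and $\beta_t=0$.

If $t$ is internal, its left child is live, so $r_{t'}<1/50$ by induction. Its right child $t''=t-1$ is then live too, and hence $\gamma_{t-1}=1$. If $t$ is a leaf, either $t=1$ or $t-1$ is one of the left siblings in the definition of liveness. Again $\gamma_{t-1}=1$.

By \eqref{eq:force}, $r_t\le1.01$, so the argument of $p'$ lies in $[-3,3]$ and $\vartheta=1$. Now \eqref{eq:force} gives $r_t\le1/100$, a contradiction. This proves \eqref{eq:ideal}.

\emph{Step 3: Removing the dependence on $s$.} Define $\widehat\Phi$ from $\Phi_T$ by two substitutions. For each of the three radial functions $a(r_t)\in\{\beta_t,\gamma_t,g(r_t)\}$, and for each $p_t$ with $t>1$, substitute
\[
a(r_t)\ \to\ \Big(\sum_v\psi_v(\omega_{j(t)})\Big)\sum_va(\|\xi_{j(t)}-c_{t,v}\|),
\qquad
p_t\ \to\ \sum_v\psi_v(\omega_{j(t-1)})\,p(\langle\xi_{j(t)},c_{t,v}\rangle).
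\]
The result does not depend on the instance. Within each sum the supports are disjoint. So the new factors keep their upper bounds, are nonnegative, and have universally bounded first and second derivatives. In particular, $0\le\widehat\Phi=O(h2^h)$.

Unroll \eqref{eq:reward} into one summand per vertex. The summand of a vertex of height $l$ consists of three products of $O(h)$ factors, with coefficients $O(h2^l)$. All but one factor in each product lie in $[0,1]$, and only registers of height at least $l-1$ occur. For $t>1$, the summand vanishes locally unless $\xi_{j(t)}$ is within $1/6$ of a layer-$t$ codeword or $\xi_{j(t-1)}$ is within $1/6$ of a layer-$(t-1)$ codeword. Each register is near at most one codeword, so only $O(h)$ summands matter at any point. Hence
\begin{equation}\label{eq:derivs}
\|\nabla_x^2\widehat\Phi\|=O(h^4),\qquad\|\partial_{\omega_j}\widehat\Phi\|=O(h^32^{l_j}).
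\end{equation}

Let $\chi(r)=\phi(5r)$. Let $\varsigma:\R^m\to\R^m$ be a smooth, bounded, $1$-Lipschitz radial map that has a universally bounded second derivative and is the identity on the ball of radius four. Writing $U_i$ for share $i$, define
\begin{align*}
A_i(\xi)&=(km)^{-1/2}\sum_{t,v}\chi(\|\xi-c_{t,v}\|)\,U_i(t,v),\qquad A=\sum_{i=1}^kA_i,\\
H_i&=-K\sum_j2^{l_j}\langle\varsigma(\omega_j),A_i(\xi_j)\rangle\qquad(i\ge1),\\
H_0&=\frac12\sum_j2^{l_j}\Big(\|\xi_j\|^2+K\|\omega_j\|^2+K\sum_{t,v}\chi(\|\xi_j-c_{t,v}\|)^2\Big)-\widehat\Phi .
\end{align*}
The Lipschitz bounds in (a) follow from disjointness of supports and \eqref{eq:derivs}. At the origin, only $p_1$ contributes to a gradient. On a clean instance $\|A\|\le2$, which gives $H(0)-\inf H=O(K2^h)$.

\emph{Step 4: Stationary points.} Let the instance be clean and let $\|\nabla H(x)\|\le\epsilon_1$. Then $\partial_{\xi_j}H$ and $\partial_{\omega_j}H$ have norm at most $\epsilon_12^{l_j}$. For large $C_1$, \eqref{eq:derivs} gives $\|\omega_j-D\varsigma(\omega_j)^\top A(\xi_j)\|\le\delta/4$. So $\|\omega_j\|<3$, and hence $\|\omega_j-A(\xi_j)\|\le\delta/4$.

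If $\xi_j$ is within $1/5$ of some $c_{t,v}$, then $A(\xi_j)=\theta(U(t,v))$. By cleanness, each $\psi_{v'}$ is then constant near $\omega_j$. Its value is one if $(v,v')=(s_t,s_{t+1})$, and zero otherwise. If $\xi_j$ is farther than $1/5$ from all codewords, every occurrence of $\omega_j$ in $\widehat\Phi$ is multiplied by a factor that vanishes locally. Therefore $\widehat\Phi=\Phi_T$ in a neighborhood of $x$.

It follows that $\partial_{\omega_j}\widehat\Phi=0$, so $K\|\omega_j-A(\xi_j)\|\le\epsilon_1$. Let $\chi$ and $\theta$ refer to the codeword nearest to $\xi_j$. Then
\[
2^{-l_j}\partial_{\xi_j}(H-F)=K\big[\chi\,(1-\|\theta\|^2)-\langle\omega_j-A(\xi_j),\theta\rangle\big]\nabla\chi ,
\]
whose norm is at most $3\epsilon_1\sup|\chi'|$. Choose $\epsilon_1$ so that $\epsilon_1(1+3\sup|\chi'|)\le1/100$. Then \eqref{eq:ideal} applies, and the codeword nearest to $\xi_{j(T)}$ identifies $s_T$.
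\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:place}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The start-up term.} Let $S$ contain a worker and omit a worker $j$. Give every worker the function $\frac L2\|x\|^2$, and add $-3N\epsilon\langle c,x\rangle$ at $j$. Here $c$ is uniform in a $1$-separated set of at least $e^{d/8}$ unit vectors. Assumption~\ref{ass} holds, and an $\epsilon$-stationary point determines $c$.

For fixed randomness, the outputs inside $S$ depend only on the bits sent by $\partial S$. Hence $2^{\Time R(\partial S)}\ge\frac23e^{d/8}$. Taking $S$ to attain $\kappa_i$, or taking $S=\V\setminus\{j\}$, gives
\begin{equation}\label{eq:startup}
\Time=\Omega(d\Psi_\infty).
\end{equation}

\emph{Step 2: Two placements.} Let $\lambda\in[1/\Psi_\infty,\bar R]$. We consider two situations, each with a weight $w\le1$.
\begin{itemize}
\item[(T)] There are $k\ge k_0$ workers of rate at most $\lambda$, with $k$ a multiple of four. The $i$th of them gets $H_0+NH_i$. Put $w=\sqrt k/N$.
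\item[(R)] There are disjoint nonempty sets of workers $\mathcal A$ and $\mathcal B$, each of size $wN$. Every $j\in\mathcal B$ lies in a node set $S_j$ with $S_j\cap\mathcal A=\emptyset$ and $R(\partial S_j)\le\lambda$. Take $k=k_0$. Workers in $\mathcal A$ get $H_0+w^{-1}\sum_{1\le i\le k/2}H_i$, and workers in $\mathcal B$ get $H_0+w^{-1}\sum_{i>k/2}H_i$.
\end{itemize}
All other workers get $H_0$. We show that in either situation
\begin{equation}\label{eq:place}
\Time=\Omega\Big(\frac{d\,wQ}{\lambda\log^{17}Q}\Big).
\end{equation}

Let $h$ be the largest integer with $2^h\le wQ/(C_2\log^8Q)$, where $C_2$ is a large constant. If $h<3$, then \eqref{eq:place} follows from \eqref{eq:startup}. Otherwise $3\le h\le\log Q$. Take $T,K,\zeta$ as in Lemma~\ref{lem:embed}, and set
\[
m=4\lfloor d/(16h+8)\rfloor,\qquad b=\lfloor c_0\zeta^2m\rfloor=\Omega(d/h^9).
\]
For large $C$, the hypothesis on $d$ ensures $b\ge40\bar R$ and $T,k,m,\bar R\le n^{1/100}$. The functions ignore any unused coordinates.

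The local functions average to $H$, and their gradients are $\ell$-Lipschitz for some $\ell=O(K/w)$. Put $\varrho=\ell\epsilon/(\epsilon_1L)$, and replace each local function $\widetilde H$ by $(\varrho\epsilon/\epsilon_1)\widetilde H(x/\varrho)$. The gradients become $L$-Lipschitz and have norm $\epsilon/\epsilon_1\le D$ at the origin. On a clean instance, the gap is $O(h^82^h\epsilon^2/(wL))$, which is at most $\Delta$ for large $C_2$. On such an instance, an $\epsilon$-stationary point reveals $s_T$.

Fix the randomness of an optimal protocol so that it recovers $s_T$ with probability at least $\frac23(1-16T/n)\ge0.6$. Its behavior on other instances may be defined arbitrarily.

\emph{Step 3: Slow transmission.} In (T), the $k$ chosen workers write their broadcasts on the blackboard. Everyone can simulate the other nodes. One further message of $b$ bits announces the guess for $s_T$. The total is $B\le k\lambda\Time+b$ bits. If $B\le n^{1/10}$, Lemma~\ref{lem:path}(a) gives $B\ge(T-1)km/50$. Otherwise the same inequality holds trivially. Hence $\Time=\Omega(Tm/\lambda)$, which implies \eqref{eq:place}.

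\emph{Step 4: Slow reception.} In (R), Alice holds the shares of $\mathcal A$ and Bob holds those of $\mathcal B$. Divide time into windows of $W=\lfloor b/(20\lambda)\rfloor$ rounds. We simulate each window with two messages, after which both players know all broadcasts so far.

Fix $j\in\mathcal B$. During the window, $\partial S_j$ can broadcast at most $2^{\lambda W}\le n^{1/20}$ different strings. Bob knows all objectives inside $S_j$. So for each string he can compute what $j$ would broadcast during the window. He sends these tables for all $j\in\mathcal B$ in one message of at most $\bar RWn^{1/20}$ bits.

Alice now simulates the window round by round. She knows all objectives outside $\mathcal B$. The next broadcast of $j\in\mathcal B$ depends only on earlier broadcasts of $\partial S_j$, so she can read it from Bob's table using any completion of the string. She then sends Bob the true transcript of the window.

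Suppose $\Time\le W\lfloor(T-3)/2\rfloor$. Including the final guess, the simulation uses at most $T-2$ messages and at most $T\bar Rbn^{1/20}\le n^{1/10}$ bits. This contradicts Lemma~\ref{lem:path}(b). Hence $\Time=\Omega(Tb/\lambda)$, which is \eqref{eq:place}.

\emph{Step 5: Choosing the placements.} Sort the capacities as $\kappa_{(1)}\le\dots\le\kappa_{(N)}$. Since $\sum_{y\le N}1/y\le\log(2N)$, some $y$ satisfies
\[
\frac y{\kappa_{(y)}}\ge\frac1{\log(2N)}\sum_i\frac1{\kappa_i}.
\]
Take sets attaining the capacities of these $y$ workers. Add them one at a time until their union contains at least $y/4$ workers. Each set has at most $N/2$ workers, so the union has fewer than $3N/4$. Choose $\mathcal B$ inside the union and $\mathcal A$ outside it, both of size $\lceil y/4\rceil$. This is situation (R) with $\lambda=\kappa_{(y)}$ and $w\ge y/(4N)$. Thus \eqref{eq:place} yields the first term of $\Psi$.

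Similarly, sort the workers' rates increasingly. Some $y$ satisfies
\[
\frac{y}{R_{(y)}^2}\ge\frac1{\log(2N)}\sum_i\frac1{R_i^2}.
\]
If $y\ge k_0$, use (T) with $k=4\lfloor y/4\rfloor$ and $\lambda=R_{(y)}$. If $y<k_0$, use (R) as follows. Let $\mathcal A$ consist of the slowest worker, let $\mathcal B$ consist of any other worker $j$, and let $S_j=\V\setminus\mathcal A$. Then $\lambda=R_{(1)}$ and $w=1/N$. In both cases $w/\lambda=\Omega(\sqrt y/(NR_{(y)}))$, so \eqref{eq:place} yields the second term of $\Psi$. Combining these two bounds with \eqref{eq:startup} proves the theorem.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section, we assume the conditions of Corollary~\ref{cor:main}.

\smallskip
\textbf{1) Unit-Rate Networks without Relays:}
Here $\kappa_i$ is at most the degree of $i$, so $\Gamma$ is at most the average degree. Also, $\kappa_i$ is at least the smaller of $N/2$ and the vertex connectivity. A connected vertex-transitive graph of degree $r$ has vertex connectivity at least $2r/3$ \cite{watkins}. These facts and the definition of $\kappa_i$ give the following values.

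\begin{center}
\begin{tabular}{l|c}
Network & Order of $\Gamma$\\\hline
Ring, planar graph, bounded-degree expander & $1$\\
Two equal cliques joined by one edge & $1$\\
Vertex-transitive graph of degree $r$ & $\min\{r,\sqrt N\}$\\
Complete graph & $\sqrt N$
\end{tabular}
\end{center}

The spectral gap does not determine $\Gamma$. A bounded-degree expander has a constant gap and $\Gamma=\Theta(1)$. A ring in which each node hears its $\Theta(\sqrt N)$ nearest nodes has a vanishing gap and $\Gamma=\Theta(\sqrt N)$.

\smallskip
\textbf{2) A Broadcasting Server:}
Attach $N$ workers of rate $R_{\rm up}$ to one relay of rate $R_{\rm down}$. Then $\kappa_i=\min\{R_{\rm down},\lceil N/2\rceil R_{\rm up}\}$, so
\[
\Psi=\Theta\Big(\frac1{R_{\rm down}}+\frac1{\sqrt N\,R_{\rm up}}\Big).
\]
Up to logarithmic factors, the $\sqrt N$ uplink saving of \cite{marina,dasha} is optimal among all protocols, and the downlink admits no such saving.

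\smallskip
\textbf{3) Wired Networks:}
Suppose that the workers are joined by links, and link $e$ carries $R_e$ bits per round in each direction. Replace each link by a relay of rate $R_e$, and give each worker the total rate of its links. We apply the conditions of Corollary~\ref{cor:main} to this subdivided network.

The subdivided network simulates a wired round in three rounds, so Theorem~\ref{thm:lower} transfers to the wired network. Conversely, in Algorithm~1 every relay symbol is a sum of two terms, one known to each endpoint. The endpoints can exchange these terms over the link, so Theorem~\ref{thm:upper} transfers too.

Here $\kappa_i$ equals the least bandwidth leaving a set of at most $N/2$ workers that contains $i$. Indeed, each link leaving $S\cap\N$ has its relay or its far endpoint in $\partial S$, and equality holds when $S$ consists of workers and the relays between them. Since $\kappa_i\le R_i$, the optimal time is
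\[
\widetilde\Theta\Big(\frac{dQ}N\sum_i\frac1{\kappa_i}+\frac d{\min_i\kappa_i}\Big),
\]
and Algorithm~1 attains it with every $q_i=1$. Thus, on wired networks, no compressor improves on plain rounding by more than logarithmic factors in the worst case. For a star with unit links, the time is $\widetilde\Theta(dQ)$ for every $N$.

\section{Conclusion}\label{sec:conclusion}

For worst-case smooth non-convex objectives in high dimension, we determined the communication time of every undirected broadcast network up to logarithmic factors. Unbiased differential coding averages out slow transmission across workers. No protocol does the same for slow reception.

The constants and logarithmic powers in the lower bound are large, and we have not optimized them. The algorithm uses codes computed from the known topology. Convex objectives, globally bounded gradients, one-way links, interference and low dimension are not covered by the matching bounds.

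\end{document}
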